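\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
{\Large\bf Current Fluctuations of the TASEP Distinguish\medskip\\
Symmetric Deterministic Initial Profiles}\bigskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}: The limit law of the TASEP current through one bond
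depends on the rescaled initial height profile. We consider deterministic, upper
semicontinuous profiles of at most linear growth and prove that no two even
profiles have the same limit law. Without symmetry the profile is determined, up to
reflection, by the limit laws at any set of rescaled times which accumulates in
$(0,\infty)$. Before scaling, and for all but countably many $t$, the law of the
current at time $t$ determines a deterministic configuration up to particle-hole
reflection, provided infinitely many particles eventually cross the bond. For
asymmetric profiles the limit problem at a single time remains open.

\section{Introduction}\label{sec.a}

In the totally asymmetric simple exclusion process (TASEP) each site $j\in\IZ$
carries either a particle, $\eta_{t,j}=1$, or a hole, $\eta_{t,j}=0$. A particle
and a hole directly to its right exchange places at rate 1. Throughout, the initial
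configuration $\eta$ is deterministic. We watch a single bond and record
\begin{equation*}
N_t=\mbox{number of jumps from $0$ to $1$ during $[0,t]$}\,.
\end{equation*}
The height function is given by $h_t(0)=2N_t$ and
$h_t(j)-h_t(j-1)=1-2\eta_{t,j}$, with linear interpolation.

Pr\"ahofer and Spohn \cite{PS} compiled the limit laws of $N_t$ for several types
of initial conditions. They stressed that the law on the scale $t^{1/3}$ remembers
the type, and asked whether further laws occur. It is now known that, if
\begin{equation}\label{prof}
-\varepsilon^{1/2}h_0(2y/\varepsilon)\,,\qquad \varepsilon=(2/t)^{2/3},
\end{equation}
approaches a profile $f(y)$ as $t\to\infty$, then in distribution
\begin{equation}\label{lim}
2^{4/3}t^{-1/3}\big({\textstyle\frac14}t-N_t\big)\;\to\;
X_f=\sup_{y\in\IR}\big\{\cA(y)-y^2+f(y)\big\}\,,
\end{equation}
where $\cA$ is the stationary Airy$_2$ process \cite{PS2}. Here $\eta$ may depend
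on $t$. We ask how far the memory goes. {\it Can the initial profile be read off
from the distribution of the current?}

There are two evident obstructions. The law of $\cA$ is invariant under reflection
and translation. Hence $f$ has the same limit law as
\begin{equation}\label{sym}
\check f(y)=f(-y)\qquad\mbox{and}\qquad f(y+c)-2cy-c^2,\quad c\in\IR\,.
\end{equation}
A heuristic look at the upper tail suggests that much more is lost. For large $r$ a
point $y$ contributes about $\exp[-\frac43(r+y^2-f(y))^{3/2}]$ to $\IP(X_f>r)$. To
leading order the tail thus records which values $f(y)-y^2$ takes, but not where it
takes them. However, the tail has corrections of order $\exp[-\frac43nr^{3/2}]$,
$n=2,3,\ldots$. Each is hidden behind the preceding one, and yet we will see that
all of them can be extracted exactly. Together they give the spectra of a
one-parameter family of integral operators, which turns our question into an
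inverse spectral problem.

Our main result, Theorem \ref{even}, is that the law of $X_f$ determines $f$ among
all even, upper semicontinuous profiles of at most linear growth. If the symmetry is
dropped, the limit laws at a set of rescaled times accumulating in $(0,\infty)$
determine $f$ up to reflection, Theorem \ref{gen}. We start with the unscaled
process, for which an elementary argument is available.

\section{Last passage percolation in a Young diagram}\label{sec.b}

We call $\eta$ {\it admissible} if it has infinitely many particles in $\{j\leq0\}$
and infinitely many holes in $\{j\geq1\}$. Otherwise $N_t$ stays bounded and part
of $\eta$ may have no influence on it. The particle-hole reflection
$\eta^*_j=1-\eta_{1-j}$ turns $h_0(j)$ into $h_0(-j)$ and preserves the law of
$N_t$.

We recall the passage time representation \cite{Rost,Joh}. Number the particles
from right to left and the holes from left to right, such that particle 1 is the
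first one in $\{j\leq0\}$ and hole 1 the first one in $\{j\geq1\}$. For $n\geq1$
let particle $n$ start at $-a_n$ and hole $n$ at $b_n+1$. The current reaches $n$
when these two exchange places. Let the cell in row $i\geq1$ and column $j\geq1$
stand for the exchange of particle $n+1-i$ with hole $n+1-j$. The exchanges still to
be made at time 0 form a Young diagram $\lambda_n$. It arises from $\lambda_{n-1}$
by adding a new first row and column, a hook with arm $a_n$ and leg $b_n$, where
$\lambda_0=\emptyset$. The diagram of $\eta^*$ is the transpose $\lambda_n'$.

Give the cells independent exponential weights of mean 1. Let $G(\lambda)$ be the
maximal weight of a down/right path in $\lambda$ starting at $(1,1)$. Then
\begin{equation}
\IP(N_t\geq n)=\IP\big(G(\lambda_n)\leq t\big)\,.
\end{equation}

\begin{theorem}\label{lattice}
There is a countable set $\mathcal E\subset(0,\infty)$ such that for every $t>0$
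outside $\mathcal E$ two admissible configurations $\eta,\tilde\eta$ give the same
law to $N_t$ if and only if $\tilde\eta\in\{\eta,\eta^*\}$.
\end{theorem}
{\it Proof}: $G(\lambda)$ is the absorption time of a finite Markov chain, so its
distribution function is analytic on $(0,\infty)$. Let $\mathcal E$ consist of the
times at which two such functions agree without being identical. This set is
countable. If the laws of $N_t$ agree for one $t\notin\mathcal E$, then
$G(\lambda_n)$ and $G(\tilde\lambda_n)$ have the same law for all $n$. We show by
induction that $\tilde\lambda_n\in\{\lambda_n,\lambda_n'\}$. One alternative then
holds for infinitely many $n$, hence for all $n$, which is the claim.

First we compute the effect of prolonging the first row of a diagram $\nu$. Let
$G_j$ be the maximal weight of a path in $\nu$ starting at $(2,j)$, with $G_j=0$ if
this cell is absent. Note that $G_j\geq G_{j+1}$. Let $W_j$ be the sum of the first
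$j$ weights in the first row. If that row has $m$ cells, the passage time is
$\max_{j\leq m}(W_j+G_j)$. On the event $W_m\leq t<W_{m+1}$ the vector
$(W_1,\ldots,W_m)$ has density $e^{-t}$. Setting $y_j=t-W_j$, we see that one more
cell lowers the distribution function by $e^{-t}V_m(\nu,t)$, where
\begin{equation}
V_m(\nu,t)=\IE\,\mathrm{vol}\big\{t\geq y_1\geq\ldots\geq y_m\geq0\;\big|\;
y_j\geq G_j\mbox{ for all }j\big\}\,.
\end{equation}
The part of the simplex where $y_j<G_j$ has volume at most $t^{j-1}G_1^{m-j+1}$. In
particular $V_m(\nu,t)\sim t^m/m!$ as $t\to\infty$.

For the induction step we may assume, after a reflection, that
$\lambda_{n-1}=\tilde\lambda_{n-1}$. Let $(a,b)$ and $(\tilde a,\tilde b)$ be the
new hooks. Since $\IP(G(\lambda)\leq t)$ is of exact order $t^{|\lambda|}$ as
$t\to0$, we have $a+b=\tilde a+\tilde b$. If $a=\tilde a$ we are done, so let
$a>\tilde a$, say. Let $\nu$ be $\lambda_{n-1}$ with the hook $(\tilde a,b)$ added.
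Then $\lambda_n$ arises from $\nu$, and $\tilde\lambda_n'$ from $\nu'$, by
prolonging the first row. Therefore
\begin{equation}\label{vol}
\sum_{m=\tilde a+1}^{a}V_m(\nu,t)=\sum_{m=b+1}^{\tilde b}V_m(\nu',t)\,.
\end{equation}
Letting $t\to\infty$ gives $a=\tilde b$, hence $\tilde a=b$. If $\nu=\nu'$, then
$\tilde\lambda_n'=\lambda_n$ as required.

Suppose $\nu\neq\nu'$. Let $i$ be the last column in which they differ,
$2\leq i\leq b+1$, and let this column be shorter in $\nu$, the other case being
the same. We use common weights and write $G_j'$ for the passage times in $\nu'$.
Then $G_j=G_j'$ for $j>i$, and $G_i\leq G_i'$ with strict inequality on an event of
positive probability. Dropping the constraints with $j<i$ changes each $V_m$ by
$O(t^{i-2})$. After that $V_m(\nu,t)-V_m(\nu',t)$ is the expected volume of the
part where $G_i\leq y_i<G_i'$. For large $t$ it is at least $ct^{i-1}$ with $c>0$,
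since $y_1,\ldots,y_{i-1}$ are now free. This holds for every $m$ in (\ref{vol}), a
contradiction.\eop

The proof recovers $\eta$ one particle at a time, from probabilities which are
invisible on the scale $t^{1/3}$. The limit laws require a different approach.

\section{The Matetski, Quastel, and Remenik formula}\label{sec.c}

The list in \cite{PS} rests on the work of Johansson \cite{Joh} and of Baik and
Rains \cite{BR}. For two-sided Bernoulli data it was confirmed by Ferrari and Spohn
\cite{FS} and by Ben Arous and Corwin \cite{BC}. Johansson \cite{Joh2} identified
the law of $X_0$ as the GOE Tracy--Widom distribution. Variational limits for wide
classes of initial data were obtained in \cite{CLW,CFS}, and Quastel and Remenik
\cite{QR1} expressed them as Fredholm determinants. We use the final form of this
theory, due to Matetski, Quastel, and Remenik \cite{MQR}.

Let $\UC$ be the set of upper semicontinuous $f:\IR\to[-\infty,\infty)$,
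$f\not\equiv-\infty$, with $f(y)\leq A(1+|y|)$ for some $A>0$. Convergence in $\UC$
means local Hausdorff convergence of the hypographs, with a common $A$. For $t>0$
and $x\in\IR$ the random variable
\begin{equation}\label{var}
\sup_{y\in\IR}\big\{t^{1/3}\cA\big(t^{-2/3}(y-x)\big)-t^{-1}(y-x)^2+f(y)\big\}
\end{equation}
is finite. Its distribution function $F_f(t,x,r)$ is the one-point law of the KPZ
fixed point started from $f$ \cite[Theorem 4.18]{MQR}. We write
$F_f(t,r)=F_f(t,0,r)$ and
\begin{equation}
\psi_{t,s}(u)=t^{-1/3}\exp\Big[\frac{2s^3}{3t^2}+\frac{su}{t}\Big]
\Ai\big(t^{-4/3}(s^2+tu)\big)\,.
\end{equation}
This function satisfies $\partial_s\psi=\partial_u^2\psi$ and
$\partial_t\psi=-\frac13\partial_u^3\psi$. We need two facts from
\cite[Sections 3 and 4]{MQR}.\medskip\\
(i) {\it Convergence}. Let $t_n\to\infty$, and take deterministic configurations
whose profiles (\ref{prof}), formed with $t_n$, converge to $f$ in $\UC$. Then for
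each $t>0$ the law of $2^{4/3}t_n^{-1/3}(\frac14tt_n-N_{tt_n})$ converges to
$F_f(t,\cdot)$. From now on $t$ denotes this rescaled time.\medskip\\
(ii) {\it Determinant}. Let $B$ be a Brownian motion with generator $\partial^2$,
and let $f=-\infty$ outside $[-n,n]$. Let $p(a,b)\,db$ be the probability, given
$B(-n)=a$, that $B(n)\in db$ and $B(y)\leq f(y)$ for some $y$. Then
$F_f(t,x,r)=\det(1-K)$ on $L^2(r,\infty)$, where
\begin{equation}\label{mqr}
K(u,v)=\iint\psi_{t,-n-x}(u-a)\,p(a,b)\,\psi_{t,x-n}(v-b)\,da\,db\,.
\end{equation}

Quastel and Remenik \cite{QR2} deduced from the linear evolution of this kernel
that $\partial_r^2\log F_f$ solves the KP equation in $(t,x,r)$. Quastel and
Rodriguez \cite{QRo} prove a uniqueness theorem for the corresponding initial value
problem. These results lead from $f$ to $F_f$. The way back is easy if $F_f$ is
known for all $x$ and all small $t$, whereas we will know it only on one line
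$\{(t,0,r)\,|\,r\in\IR\}$. A different reconstruction problem, that of the noise
from a realization of the height function, is solved in \cite{DL}. We know of no
earlier result on recovering $f$ from the law at one point.

\section{The upper tail}\label{sec.d}

We first rewrite (\ref{mqr}) in a form which covers all $f\in\UC$ and can be
estimated at complex arguments. For $j\in\IZ$ let $H_j$ be the event that
$B(y)\leq f(y)$ for some $y\in[j,j+1]$. For $j\leq k$ let $E_{jk}$ be the event
that $H_j$ and $H_k$ occur, but no $H_i$ with $j<i<k$. Set $e_{jj}=1$ and
$e_{jk}=-1$ for $j<k$. Counting the intervals which are hit, and subtracting the
number of consecutive pairs among them, we get
\begin{equation}\label{incl}
{\bf1}(H_{-n}\cup\ldots\cup H_{n-1})=\sum_{-n\leq j\leq k<n}e_{jk}{\bf1}(E_{jk})\,.
\end{equation}
Let $p_{jk}(a,b)\,db=\IP(E_{jk},\,B(k+1)\in db\,|\,B(j)=a)$ and define
\begin{equation}\label{ker}
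K^f_{t,x}(u,v)=\sum_{j\leq k}e_{jk}\iint\psi_{t,j-x}(u-a)\,p_{jk}(a,b)\,
\psi_{t,x-k-1}(v-b)\,da\,db\,.
\end{equation}
We abbreviate $K^f_t=K^f_{t,0}$ and, with principal branches,
\begin{equation*}
\omega(t,r)={\textstyle\frac43}\,t^{-1/2}r^{3/2},\qquad
\Sigma=\{r\in\IC\,|\;|r|\geq1,\;|\arg r|\leq2\pi/5\}\,.
\end{equation*}
The positive constants $c,C$ may change from line to line.

\begin{proposition}\label{bound}
For $f\in\UC$ the series (\ref{ker}) defines a holomorphic function on
$\{t\neq0,\,|\arg t|<\pi/20\}\times\IC^3$. For $t>0$ and real $x,r$ one has
$F_f(t,x,r)=\det(1-K^f_{t,x})$ on $L^2(r,\infty)$. For every $L$, and uniformly for
$t$ in compact subsets of the sector,
\begin{equation}\label{est}
|K^f_{t,x}(u,v)|\leq\exp\big[-\re\omega(t,r)+C|r|-c(\xi_1+\xi_2)|r|^{1/2}\big]
\end{equation}
whenever $r\in\Sigma$, $\xi_1,\xi_2\geq0$, and
$|x|,\,|u-r-\xi_1|,\,|v-r-\xi_2|\leq L$.
\end{proposition}
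{\it Proof}: On $[j,j+1]$ we have $f\leq m_j=A(2+|j|)$. By the reflection principle
$p_{jj}(a,b)\leq\exp[-\frac14((a-m_j)_++(b-m_j)_+)^2]$ and
$\int p_{jj}(a,b)\,db\leq\exp[-\frac14(a-m_j)_+^2]$. With the Markov property this
gives, for all $j\leq k$,
\begin{equation}\label{pjk}
p_{jk}(a,b)\leq\exp\big[-{\textstyle\frac14}(a-m_j)_+^2
-{\textstyle\frac14}(b-m_k)_+^2\big]\,.
\end{equation}
For real $s$, $u\in\Sigma$, and $y\geq0$ set
\begin{equation*}
\Phi_s(u)=\frac{2s^3}{3t^2}+\frac{su}t-\frac2{3t^2}(s^2+tu)^{3/2},\qquad
q(y)=y\,(|r|+y)^{1/2}.
\end{equation*}
We claim that, for some $0<c_1<c_0$,
\begin{align}
\re\big(\Phi_{s_1}(r)+\Phi_{-s_2}(r)\big)&\leq-\re\omega(t,r)
-c_0\big(q(s_1^2)+q(s_2^2)\big)\,,&& s_1\leq s_2\,,\label{e1}\\
\re\Phi_s(r+y)&\leq\re\Phi_s(r)-c_1\big(q(y)-q(s^2)\big)\,,&& y\geq0\,,\label{e2}\\
\log|\psi_{t,s\pm x}(u+d)|&\leq\re\Phi_s(u)+C(s^2+|u|)
+{\textstyle\frac1{16}}|d|^2,&& d\in\IC\,.\label{e3}
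\end{align}

In (\ref{e1}) the terms odd in $s$ have a sum with nonpositive real part, because
$t^{-2}$ and $r/t$ lie in the right half-plane. The even part of $\Phi_s(r)$ is
$-\frac12\omega-\int_0^{s^2}t^{-2}(y+tr)^{1/2}dy$. The integrand has modulus at
least $c(|r|+y)^{1/2}$ and argument at most $13\pi/40$ in absolute value. This
proves (\ref{e1}).

For (\ref{e2}) we use
\begin{equation*}
z=-\partial_u\Phi_s(u)=\frac{(s^2+tu)^{1/2}-s}{t}=\frac{u}{(s^2+tu)^{1/2}+s}\,.
\end{equation*}
The first fraction for $s<0$, and the second for $s\geq0$, show that
$|\arg z|\leq2\pi/5$, and that $|z|\geq c|u|^{1/2}$ if $s^2\leq2|u|$. Thus
$\re\Phi_s(r+y)$ decreases in $y$, which settles the case $y\leq s^2$. If $y>s^2$,
it decreases by at least $cq(y)$ between $y/2$ and $y$. So (\ref{e2}) holds for all
small $c_1$.

For (\ref{e3}) recall that $|\Ai(w)|\leq C\exp[-\frac23\re w^{3/2}]$ on $\IC$. The
function $\re w^{3/2}$ is continuous across the cut and its gradient has length
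$\frac32|w|^{1/2}$. The shifts by $x$ and $d$ move the argument of $\Ai$ by
$O(1+|s|+|d|)$. Hence they change the total exponent by at most
$C(s^2+|u|)+C|d|(|s|+|u|^{1/2}+|d|^{1/2})$, and (\ref{e3}) follows from Young's
inequality.

Now let $\xi\geq0$, $|u-r-\xi|\leq L$, and $0\leq m\leq A(3+|s|)$. We bound
$\psi_{t,s\pm x}(u-a)$ by (\ref{e3}) at the base point $r+y$, where $y=\xi+(-a)_+$.
Then $|d|\leq L+a_+$, so that $|d|^2\leq2(a-m)_+^2+2(L+m)^2$. We insert (\ref{e2})
and use $Cy-c_1q(y)\leq C'-y-\frac12c_1y|r|^{1/2}$. The result is
\begin{multline*}
\int|\psi_{t,s\pm x}(u-a)|\,e^{-(a-m)_+^2/4}\,da\\
\leq\exp\big[\re\Phi_s(r)+c_1q(s^2)+C(s^2+|r|)
-{\textstyle\frac12}c_1\xi|r|^{1/2}\big]\,.
\end{multline*}
Take $s=j$ and $s=-k-1$, and apply (\ref{pjk}) and (\ref{e1}). Since
$q(s^2)\geq|s|^3$, the $(j,k)$ term of (\ref{ker}) is bounded by the right side of
(\ref{est}) times $\exp[-c(|j|^3+|k|^3)]$. This proves (\ref{est}). With $r=1$ and
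$L$ arbitrary it also gives locally uniform convergence, hence holomorphy.

Finally let $f_n=f$ on $[-n,n]$ and $f_n=-\infty$ elsewhere. Insert (\ref{incl})
into (\ref{mqr}). The free heat kernels on $[-n,j]$ and $[k+1,n]$ are absorbed by
the two factors $\psi$, which solve the heat equation and grow at most
exponentially. So the kernel of $f_n$ is a partial sum of (\ref{ker}). As
$n\to\infty$ the Fredholm series converge by the above bounds and Hadamard's
inequality, while $F_{f_n}\downarrow F_f$ by (\ref{var}).\eop

By Cauchy's estimate (\ref{est}) holds also for each derivative in $u,v$. Reversing
the Brownian path and differentiating (\ref{ker}), we obtain as in \cite{QR2}
\begin{gather}
K^{\check f}_t(u,v)=K^f_t(v,u)\,,\label{transp}\\
\partial_tK=-{\textstyle\frac13}(\partial_u^3+\partial_v^3)K\,,\qquad
\partial_xK=(\partial_v^2-\partial_u^2)K\,.\label{flow}
\end{gather}
The Fredholm series reads $F_f(t,r)=1+\sum_{n\geq1}(-1)^nT^f_n(t,r)$ with
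\begin{equation}
T^f_n(t,r)=\frac1{n!}\int_{\IR_+^n}
\det\big[K^f_t(r+\xi_i,r+\xi_l)\big]_{i,l=1}^n\,d\xi\,.
\end{equation}
Each $T_n^f$ is holomorphic in $(t,r)$, and by Hadamard's inequality
\begin{equation}\label{had}
|T^f_n(t,r)|\leq\frac{n^{n/2}}{n!}\,e^{-n\re\omega(t,r)+Cn|r|},\qquad r\in\Sigma\,.
\end{equation}
The opening angle of $\Sigma$ exceeds $2\pi/3$. For this reason different terms
cannot compensate each other. The mechanism is that of Watson's uniqueness theorem
for asymptotic series \cite[Chapter VIII]{Hardy}.

\begin{lemma}\label{watson}
Let $Z\not\equiv0$ be holomorphic on $\Sigma$ with $|Z(r)|\leq e^{C|r|}$. For each
$\varepsilon>0$ there is a $C_\varepsilon$ such that the maximum of $|Z|$ on
$[R,(1+\varepsilon)R]$ is at least $\exp[-C_\varepsilon R^{5/4}]$ for all large $R$.
\end{lemma}
{\it Proof}: In the variable $w=(r-1)^{5/4}$ the function
$Z(r)\exp[-Cr/\cos(2\pi/5)]$ is holomorphic and bounded by 1 in the right
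half-plane. Fix $w_0$ where it does not vanish. The image of our interval contains
$[W,(1+\varepsilon)W]$ with $W=(R-1)^{5/4}$. By scaling and Hopf's lemma this slit
has harmonic measure at least $c_\varepsilon/W$ as seen from $w_0$. The claim
follows from the two-constants theorem \cite{Ran}.\eop

\begin{proposition}\label{sep}
Let $f,g\in\UC$ and $t>0$. If
\begin{equation}\label{close}
\lim_{r\to\infty}r^{-3/2}\log|F_f(t,r)-F_g(t,r)|=-\infty\,,
\end{equation}
in particular if the two laws are equal, then $T^f_n(t,\cdot)=T^g_n(t,\cdot)$ for
all $n$.
\end{proposition}
{\it Proof}: Otherwise let $n$ be the first index for which
$Z=e^{n\omega}(T_n^f-T_n^g)\not\equiv0$. By (\ref{had}) Lemma \ref{watson} applies
to $Z$. But (\ref{close}), and (\ref{had}) for the later terms, give
$|Z(r)|\leq e^{-\omega(t,r)+Cr}$ for large real $r$. Since $\frac32>\frac54$, this
is a contradiction.\eop

\section{Spectra of truncated kernels}\label{sec.e}

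For a kernel $K$ let $K_{[r]}$ be the operator it defines on $L^2(r,\infty)$. By
Proposition \ref{sep} a single distribution function determines
$\det(1-\zeta K_{[r]})=\sum_n(-\zeta)^nT_n$ for all $\zeta$ and $r$. For a matrix
the analogous data are the spectra of the nested principal submatrices. Generically
they leave a complex torus of matrices undetermined \cite{KW}, and in the real
symmetric case a finite set of signs. For analytic symmetric kernels no freedom
remains.

\begin{proposition}\label{spec}
Let $K,\tilde K$ be entire on $\IC^2$, and real and symmetric on $\IR^2$. Assume
that for each $L$ they are bounded by $Ce^{-c\re(u+v)}$ for $u,v$ within distance
$L$ of $\IR_+$. If $\det(1-\zeta K_{[r]})=\det(1-\zeta\tilde K_{[r]})$ for all
$\zeta\in\IC$ and $r>1$, then $K=\tilde K$.
\end{proposition}
{\it Proof}: We denote by $\kappa$ the nonzero eigenvalues of $K_{[r]}$ and by
$\phi$ the corresponding real orthonormal eigenfunctions, which are smooth up to
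the end point. Call $r$ {\it regular} if every $\kappa$ is simple and has
$\phi(r)\neq0$. We first show that all but countably many $r$ are regular.

Translated to $L^2(\IR_+)$, the $K_{[r]}$ form an analytic family of compact
self-adjoint operators. By Rellich's theorem \cite[Chapter VII]{Kato}, near any
point $(r_0,\kappa_0)$ with $\kappa_0\neq0$ the spectrum consists of finitely many
analytic branches with analytic orthonormal eigenvectors. Along any such branch
\begin{equation}\label{fuchs}
\frac{d\kappa}{dr}=\big\langle\phi,[(\partial_u+\partial_v)K]\phi\big\rangle
=2\kappa\int_r^\infty\phi\,\phi'\,du=-\kappa\,\phi(r)^2\,,
\end{equation}
an identity familiar for the Airy kernel \cite{TW}. No branch is constant, since
for fixed $\zeta$ the function $\det(1-\zeta K_{[r]})$ is analytic in $r$ and tends
to 1 as $r\to\infty$. Hence the boundary value $\phi(r)$, which is analytic along
the branch, has isolated zeros. If two branches with eigenvectors $\phi_1,\phi_2$
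were identical, then $\phi_2(r)\phi_1-\phi_1(r)\phi_2$, normalized on a subinterval,
would be an analytic eigenvector with boundary value zero. By (\ref{fuchs}) the
branch would be constant. So crossings are isolated as well. Countably many such
neighborhoods cover all pairs $(r,\kappa)$, which proves the assertion.

Let $m_n^{ij}(r)$, $n\geq1$, be the derivative $\partial_u^i\partial_v^j$ of the
kernel of $K_{[r]}^n$, taken at $u=v=r$. Differentiating in the arguments and in
the limits of integration, we find
\begin{gather}
\frac d{dr}\tr K_{[r]}^n=-n\,m_n^{00}\,,\label{m0}\\
\frac d{dr}m_n^{i0}=m_n^{i+1,0}+m_n^{i1}
-\sum_{l=1}^{n-1}m_l^{i0}\,m_{n-l}^{00}\,.\label{rec}
\end{gather}
Furthermore, with absolute convergence,
\begin{equation}\label{mercer}
m_n^{ij}(r)=\sum_\kappa\kappa^n\,\phi^{(i)}(r)\,\phi^{(j)}(r)\,.
\end{equation}
Indeed, on $[r,\infty)^2$ the kernel $K$ agrees with a Schwartz function. So its
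eigenvalues decay faster than any power, and $\sum|\kappa|^{1/2}<\infty$. The
eigenvalue equation gives $\|\phi\|_{H^N}\leq C_N/|\kappa|$ for every Sobolev norm
on $(r,\infty)$. Interpolating with $\|\phi\|_2=1$ we get
$\sup_{u\geq r}|\phi^{(i)}(u)|\leq C_i|\kappa|^{-1/4}$. Thus the eigenfunction
expansion of $K_{[r]}^n$ converges uniformly with all derivatives.

We now show by induction on $i$ that the functions $m_n^{i0}$, $n\geq1$, on
$(1,\infty)$ are the same for $K$ and $\tilde K$. The determinant fixes the traces,
so for $i=0$ this is (\ref{m0}). By symmetry $m_n^{01}=m_n^{10}$, so (\ref{rec})
with $i=0$ gives the case $i=1$. Assume the claim up to some $i\geq1$, and let $r$
be regular for both kernels. A finite signed measure of compact support is
determined by its moments. Hence, by (\ref{mercer}), for each $\kappa$ the numbers
\begin{equation*}
\phi(r)^2,\qquad\phi'(r)\,\phi(r)\,,\qquad\phi^{(i)}(r)\,\phi(r)
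\end{equation*}
are the same for both kernels. The first is nonzero, so
$\phi^{(i)}(r)\phi'(r)$ is the same too. Therefore the $m_n^{i1}$ agree at such
$r$, and by continuity at all $r>1$. By (\ref{rec}) the $m_n^{i+1,0}$ agree.

For $n=1$ we have obtained $\partial_u^iK(r,r)=\partial_u^i\tilde K(r,r)$ for all
$i$ and all $r>1$. By analyticity $K=\tilde K$.\eop

\section{Recovery of the initial profile}\label{sec.f}

It remains to pass from the kernel to the profile.

\begin{lemma}\label{last}
If $f,g\in\UC$ and $K^f_t=K^g_t$ for one $t>0$, then $f=g$.
\end{lemma}
{\it Proof}: By (\ref{flow}) all derivatives of $K^f_{t,x}-K^g_{t,x}$ in $t$ and
$x$ vanish at the given time and $x=0$. By Proposition \ref{bound} the kernels, and
hence $F_f$ and $F_g$, agree for all $t>0$ and $x\in\IR$. It therefore suffices to
show that (\ref{var}) tends to $f(x)$ in probability as $t\to0$. It is at least
$f(x)+t^{1/3}\cA(0)$. For any real $b>f(x)$ there is an $A'$ with
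$f(y)\leq b+A'|y-x|$ for all $y$. So for $t\leq1$ it is at most
$b+t^{1/3}\sup_y\{\cA(y)-y^2+A'|y|\}$, where the supremum is finite.\eop

\subsection{Symmetric profiles}

\begin{theorem}\label{even}
Let $f,g\in\UC$ be even and let $t>0$. If $F_f(t,\cdot)=F_g(t,\cdot)$, then $f=g$.
The same conclusion holds if only the upper tails agree in the sense of
(\ref{close}).
\end{theorem}
{\it Proof}: By (\ref{transp}) the kernels $K_t^f$ and $K_t^g$ are symmetric. By
Propositions \ref{bound} and \ref{sep} they satisfy the remaining hypotheses of
Proposition \ref{spec}. Hence they are equal, and Lemma \ref{last} applies.\eop

An affine change of scale creates no coincidences other than the obvious ones. By
(\ref{had}), and by $X_f\geq\cA(y)-y^2+f(y)$, we have
$\log\IP(X_f>r)\sim-\frac43r^{3/2}$ for every $f\in\UC$. So if $f,g$ are even and
$X_g=aX_f+b$ in law with $a>0$, then $a=1$ and $g=f+b$.

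For the particle system we obtain a converse to (\ref{lim}), along an arbitrary
sequence of times.

\begin{corollary}
Let $t_n\to\infty$. For each $n$ take a deterministic configuration with
$\eta=\eta^*$, and let $f_n$ be its profile (\ref{prof}), formed with $t_n$. Assume
$f_n(y)\leq A(1+|y|)$ with $A$ independent of $n$. Then
$2^{4/3}t_n^{-1/3}(\frac14t_n-N_{t_n})$ converges in law if and only if $f_n$
converges in $\UC$. The limit law determines the limit profile.
\end{corollary}
{\it Proof}: One direction is (i) of Section \ref{sec.c}. For the other, every
sequence of hypographs has a locally convergent subsequence. By the growth bound,
and since $f_n(0)=0$, each limit point $f$ lies in $\UC$. It is even, and by (i)
$F_f(1,\cdot)$ is the limit law of the current. By Theorem \ref{even} there is only
one limit point.\eop

\subsection{General profiles}

If $f$ is not even, its kernel is not symmetric and Proposition \ref{spec} does not
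apply. We compensate by varying the time. The first term $T_1$ will then give the
symmetric part of the kernel, and $T_2$ the antisymmetric part up to a sign. For
the second step we need that a holomorphic function varies slowly at most points, a
variant of the classical estimates of Cartan and Nevanlinna. Let $D_\rho$ be the
closed disc of radius $\rho$ about 0.

\begin{lemma}\label{typ}
Let $\Psi$ be holomorphic near $D_6^2$ with values in a Banach space. Assume
$\|\Psi\|\leq e^M$ on $D_6^2$ and $\|\Psi(p_0)\|\geq e^{-M}$ for some
$p_0\in D_1^2$. There is an absolute constant $C$ such that, for all $p\in D_1^2$
outside a set of relative volume $\frac15$,
\begin{equation*}
\|\Psi(p)\|\geq e^{-CM},\qquad\|\Psi(p')\|\leq\|\Psi(p)\|\,e^{CM|p'-p|}
\end{equation*}
whenever $p'$ differs from $p$ in one coordinate and by at most $1$.
\end{lemma}
{\it Proof}: The function $\varphi=\log\|\Psi\|$ is plurisubharmonic. The mean value
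inequality on $p_0+D_5^2$ gives $\int_{D_4^2}|\varphi|\leq CM$. Fix the second
coordinate, and let $m$ be the $L^1(D_4)$ norm of $\varphi$ in the first. The Riesz
measure $\mu$ of $\varphi$ has $\mu(D_3)\leq Cm$. The difference
$\varphi(z)-\int_{D_3}\log|z-w|\,\mu(dw)$ is harmonic inside $D_3$ with $L^1$ norm
at most $Cm$, so its gradient is at most $Cm$ on $D_2$. Since
$\log|z'-w|-\log|z-w|\leq|z'-z|/|z-w|$, for $z\in D_1$ and $z'\in D_2$ we have
\begin{equation*}
\varphi(z')-\varphi(z)\leq|z'-z|\,U(z)\,,\qquad
U(z)=Cm+\int_{D_3}\frac{\mu(dw)}{|z-w|}\,.
\end{equation*}
Here $\int_{D_1}U\leq Cm$, and integration over the second coordinate gives
$\int_{D_1^2}U\leq CM$. The same holds with the coordinates exchanged. Both claims
follow from Markov's inequality.\eop

\begin{theorem}\label{gen}
Let $f,g\in\UC$. If $F_f(t,\cdot)=F_g(t,\cdot)$ for all $t$ in a set with an
accumulation point in $(0,\infty)$, then $g=f$ or $g=\check f$.
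\end{theorem}
{\it Proof}: By Proposition \ref{sep} and holomorphy, $T_n^f=T_n^g$ for
$|\arg t|<\pi/20$ and all $r$. We use the coordinates $u=\sigma+\delta$,
$v=\sigma-\delta$, and a prime now denotes $\partial_\delta$. By (\ref{flow}) any
linear combination $Z$ of our kernels at $x=0$ satisfies
\begin{equation}\label{pde}
\partial_\sigma Z''=-4\,\partial_tZ-{\textstyle\frac13}\,\partial_\sigma^3Z\,.
\end{equation}
If $Z=Z'=0$ on $\{\delta=0\}$, then $Z=0$. Indeed, all derivatives
$\partial_\delta^kZ$ tend to 0 as $\sigma\to+\infty$, so by (\ref{pde}) and
induction they all vanish on $\{\delta=0\}$.

We apply this to $Z=K^f_t+K^{\check f}_t-K^g_t-K^{\check g}_t$. It is even in
$\delta$ by (\ref{transp}), and it vanishes at $\delta=0$ because $T_1^f=T_1^g$.
Hence $K^f_t$ and $K^g_t$ have the same symmetric part $S$, and
\begin{equation*}
P=K_t^f-K_t^g\,,\qquad Q=K_t^f-K_t^{\check g}
\end{equation*}
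are antisymmetric. Since $K_t^f=S+\frac12(Q+P)$ and $K_t^g=S+\frac12(Q-P)$, the
identity $T_2^f=T_2^g$ becomes
\begin{equation}\label{orth}
\int_{\IR_+^2}P(r+\xi_1,r+\xi_2)\,Q(r+\xi_1,r+\xi_2)\,d\xi=0
\qquad\mbox{for all }t,r\,.
\end{equation}
By Lemma \ref{last} it suffices to show that $P$ or $Q$ vanishes identically.
Suppose neither does. We will find a complex point $(t,r)$ near which both are
almost multiples of $\delta\,e^{-\omega}$, in contradiction to (\ref{orth}).

{\it Choice of the point}. Set
\begin{equation*}
\Pi(t,\sigma,\delta)=e^{\omega(t,\sigma)}P(\sigma+\delta,\sigma-\delta)\,,\qquad
\alpha_P(t,\sigma)=\Pi'(t,\sigma,0)\,.
\end{equation*}
By the uniqueness just proved, $\alpha_P\not\equiv0$. For large $R$ and functions
of real $\delta$ we use the norm
\begin{equation*}
\|\chi\|=\max_{|\delta|\leq R^{5/6}}e^{-R^{1/2}|\delta|}\,|\chi(\delta)|\,,
\end{equation*}
and we give the pair $\Psi(t,\sigma)=(\Pi,R^{-1}\Pi'')$ the larger of its two norms.
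Since $\Pi$ vanishes at $\delta=0$, Taylor's formula yields
\begin{equation}\label{taylor}
\|\Pi-\alpha_P\delta\|\leq R^{-1}\|\Pi''\|\,,\qquad
\|\alpha_P\delta\|=e^{-1}R^{-1/2}|\alpha_P|\,.
\end{equation}
Write $(t,\sigma)=(1+z_1/100,\,R+Rz_2/100)$ with $(z_1,z_2)\in D_6^2$. On this set
(\ref{est}) gives $|\alpha_P|\leq e^{CR}$ and, with $r=\sigma-|\delta|$,
$\|\Psi\|\leq\exp[CR^{4/3}]$. Apply Lemma \ref{watson} to $\alpha_P(t_0,\cdot)$, for
a fixed $t_0$ within $1/100$ of 1 at which this function is not identically zero.
It provides a point of $D_1^2$ where $|\alpha_P|\geq\exp[-CR^{5/4}]$. By
(\ref{taylor}) $\|\Psi\|$ obeys a bound of the same form there.

We use Lemma \ref{typ} for $\Psi$ with $M=CR^{4/3}$, for $\alpha_P$ with
$M=CR^{5/4}$, and for the two corresponding functions built from $Q$. The four
exceptional sets do not cover $D_1^2$. Let $(t,r)$ be a point outside all of them.
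At this point
\begin{equation}\label{low}
|\alpha_P\,\alpha_Q|\geq\exp[-CR^{5/4}]\,,
\end{equation}
and by Cauchy's estimate
\begin{gather}
\|\partial_t\Psi\|\leq CR^{4/3}\|\Psi\|\,,\qquad
\|\partial_\sigma^k\Psi\|\leq CR^{k/3}\|\Psi\|\,,\quad k\leq3\,,\label{der}\\
\|\Psi(t,r+y)-\Psi(t,r)\|\leq CR^{1/3}y\,e^{CR^{1/3}y}\,\|\Psi(t,r)\|\,,\quad
0\leq y\leq R^{5/6}.\label{shift}
\end{gather}

{\it Shape of the kernel}. Let $\ell=\partial_\sigma\omega=2(\sigma/t)^{1/2}$. Then
$\partial_t\omega=-\ell^3/12$, and (\ref{pde}) turns into
\begin{equation*}
\ell\,\Pi''=\partial_\sigma\Pi''+4\,\partial_t\Pi
+{\textstyle\frac13}\big((\partial_\sigma-\ell)^3+\ell^3\big)\Pi\,.
\end{equation*}
The terms $\ell^3\Pi$ cancel. By (\ref{der}) every remaining term on the right has
norm at most $CR^{4/3}\|\Psi\|$ at $(t,r)$. Hence
$R^{-1}\|\Pi''\|\leq CR^{-1/6}\|\Psi\|$, and (\ref{taylor}) gives
$\|\Psi\|\leq R^{-1/2}|\alpha_P|$ for large $R$. Combining (\ref{taylor}) with
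(\ref{shift}), we obtain for $|\Delta|\leq Y\leq R^{4/3}$
\begin{equation*}
\Pi\big(t,r+R^{-1/2}Y,R^{-1/2}\Delta\big)
=\alpha_P\,R^{-1/2}\big(\Delta+O(R^{-1/6}e^{5Y/4})\big)\,,
\end{equation*}
with $\alpha_P$ evaluated at $(t,r)$. The same holds for $Q$. In this range
\begin{equation*}
2\omega(t,r+R^{-1/2}Y)-2\omega(t,r)=\beta Y\big(1+O(R^{-1/6})\big)\,,
\end{equation*}
where $\beta=4(r/(tR))^{1/2}$ satisfies $|\beta-4|\leq\frac1{10}$.

We substitute $\xi_{1,2}=R^{-1/2}(Y\pm\Delta)$ in (\ref{orth}) and bound the region
$Y>R^{4/3}$ by (\ref{est}). The integral of $\Delta^2e^{-\beta Y}$ over
$|\Delta|\leq Y$ equals $4\beta^{-4}$. Thus $e^{2\omega(t,r)}$ times the left side
of (\ref{orth}) is
\begin{equation*}
2\alpha_P\alpha_Q\,R^{-2}\big(4\beta^{-4}+o(1)\big)+O\big(e^{CR-cR^{4/3}}\big)\,.
\end{equation*}
By (\ref{low}) this is not zero for large $R$, a contradiction.\eop

\section{Conclusions}\label{sec.g}

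For symmetric deterministic initial data the distribution of the current on the
scale $t^{1/3}$ retains the entire rescaled profile. A complete list of limit laws,
as asked for in \cite{PS}, must therefore contain a separate entry for every even
profile which arises in (\ref{prof}), for instance for every even Lipschitz function
vanishing at the origin.

Several questions are left open. We expect that a single time determines any
$f\in\UC$ up to the transformations (\ref{sym}), but we have not proved it. In
particular we do not exclude that an asymmetric profile, unrelated through
(\ref{sym}), imitates an even one. Proposition \ref{sep} holds without symmetry, so
what is missing is a substitute for Proposition \ref{spec} which uses the Brownian
origin of the kernel. Our reconstruction relies on analytic continuation and gives
no quantitative stability. We do not know whether the exceptional times in Theorem
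\ref{lattice} are needed. Finally, for random initial data the distribution function
is an average of determinants, to which our spectral argument does not apply.

\end{document}
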